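\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rdgd}{\textsc{RDGD}}
\newcommand{\rdgdSC}{\textsc{RDGD-SC}}

\begin{document}

\title{A Lipschitz Potential-Based Analysis of Corruption-Tolerant Distributed Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradients exchanged in a distributed learning system can be distorted by channel noise and by an adversary. Wang and Tan showed that a lazy mirror descent algorithm, \rdgd, tolerates both at a cost that is linear in the distortion. Their proof constructs an approximate duality gap and follows it from one corrupted iterate to the next. In this paper, we give a simpler, self-contained proof with the same constants. The classical potential of lazy mirror descent is Lipschitz in the dual variable, so the distortion can be removed before the step is analyzed, and only an exact gradient step remains. We also derive the stated guarantees for strongly convex losses from a one-line inequality, and we use the potential to sharpen them.
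\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, Lazy mirror descent, Adversarial corruptions, Potential functions
\end{IEEEkeywords}

\section{Introduction}

When a parameter server trains a model with the help of many workers, the gradient that it receives is seldom the true one. The channels add noise, and compromised workers may alter their reports. Wang and Tan~\cite{WT,WTisit} modeled both effects, allowing an adversary to corrupt all $m$ workers subject to a total budget $C(T)$ over $T$ rounds. Their main theorem~\cite[Theorem~1]{WT} bounds the expected suboptimality gap of their algorithm \rdgd\ by $O\big(\frac{1}{\sqrt T}+\frac{C(T)}{m\sqrt T}\big)$ plus a term proportional to the noise level.

The delicate feature of this bound is that the errors enter only linearly. The usual guarantee for mirror descent charges for the \emph{squared} norm of each received gradient, and the adversary controls that norm. The proof in~\cite{WT} avoids the square by carrying the errors inside a lower estimate of the optimal value and later pairing each error with the next iterate.

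In this paper, we obtain the linear dependence directly. The standard potential for lazy mirror descent is a maximum of affine functions of the dual variable. Their slopes have norm at most $R_\Theta$, the radius of the parameter set about the optimum. An error $e$ in the dual variable therefore raises the potential by at most $R_\Theta\|e\|$. This observation accounts for all of the robustness of \rdgd.

\subsection{Main Contributions}
\begin{enumerate}
\item We prove \cite[Theorem~1]{WT} with its exact constants, in the form that allows arbitrary stepsizes. The proof uses one potential and one inequality about an uncorrupted step. It has no duality gap, regret decomposition, comparison of consecutive iterates, or separate first round.
\item We show that the strongly convex guarantees \cite[Theorems~2 and~3, Corollary~1]{WT} follow, as stated, from a single line. Their bounds hold at every feasible point.
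\item We apply the same potential to the strongly convex variant \rdgdSC. For linearly growing stepsizes, this replaces the constant term $\frac{K^2}{2\alpha}$ of~\cite{WT} by $\frac{2K^2}{\alpha(t+1)}$, where $K$ and $\alpha$ are the Lipschitz and strong convexity constants.
\end{enumerate}

\subsection{Related Works}
The closest work is~\cite{WT}, which uses the approximate duality gap technique~\cite{DO}. It defines upper and lower estimates, proves one lemma on successive minima and another on the increments of the gap, and bounds the initial gap separately. Corrupted gradients were also studied by Chang \emph{et al.}~\cite{Chang} under the Polyak--\L ojasiewicz condition, and by Sangsiri and Tao~\cite{ST} under a bound on each perturbation. These two works analyze gradient descent rather than \rdgd.

Online learning offers two other routes. The first applies a regret bound to the received gradients and then pays for their bias, as in~\cite{CB}. For \rdgd, the standard regret bound leaves terms that are quadratic in the errors, so it does not yield the theorem. The second uses the sharper be-the-leader or forward regret inequalities~\cite{McMahan,JGS,Orabona}. Liu~\cite{Liu} takes this route for heavy-tailed noise, separating the gradient from the noise and controlling the latter through the diameter of the domain. It can be adapted to prove the theorem: one decomposes the regret around the next iterate, proves a be-the-leader inequality that retains the squared movements, and divides the received gradient between the resulting terms. Our proof rests on the same elementary facts about strong convexity, but it does without these stages because the errors are removed first.

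The tools that we use are classical. The potential goes back to Nemirovski and Yudin~\cite{NY}, and it is called the Fenchel coupling in~\cite{MS}. Its behavior under an exact step (Lemma~\ref{lem:exact}) is the familiar smoothness of the conjugate of a strongly convex function~\cite{Nesterov09,SS}. The precedent nearest to our Lipschitz step is due to Orabona and P\'al~\cite[Proposition~2]{OP}, who bound the Bregman divergence of the conjugate both quadratically and linearly. Our contribution is the observation that the theorem of~\cite{WT} follows at once when a linear estimate is applied to the error and the quadratic one only to the true gradient.

\subsection{Outline}
Section~\ref{sec:setting} fixes the model and the assumptions. Section~\ref{sec:convex} treats convex losses, Section~\ref{sec:strong} treats strongly convex losses, and Section~\ref{sec:conclusion} concludes. The proof of the main theorem consists of Section~\ref{sec:analysis} and Appendices~\ref{app:exact} and~\ref{app:main}.

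\section{Problem Setting}\label{sec:setting}
This section recalls the model of~\cite{WT}. All norms are Euclidean.

\subsection{Distributed Gradient Descent}
A dataset is split into $m$ parts of equal size, one for each worker. Let $L_i(\theta)$ be the average of the sample losses $L(x,y;\theta)$ over the part held by worker $i$. The server wishes to minimize $L=\frac1m\sum_{i=1}^m L_i$ over a compact convex set $\Theta\subset\R^p$. We fix a minimizer $\theta^*\in\Theta$ and put $R_\Theta=\max_{u\in\Theta}\|u-\theta^*\|$.

\subsection{Noisy Channels and Corrupted Gradients}
In round $t$, the server broadcasts $\theta_t\in\Theta$ and averages the replies, obtaining
\begin{equation}\label{eq:received}
\tilde g_t=\frac1m\sum_{i=1}^m\Big(\nabla L_i\big(\theta_t+v_t^{(i)}\big)+\varepsilon_{i,t}+w_t^{(i)}\Big).
\end{equation}
The downlink and uplink noises satisfy $\E\|v_t^{(i)}\|^2=\E\|w_t^{(i)}\|^2=p\sigma_t^2$, with $\sigma_t\le\sigma$. The corruptions $\varepsilon_{i,t}\in\R^p$ are arbitrary, subject to the following budget at the horizon $t$ under consideration:
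\begin{equation}\label{eq:budget}
\Big(\sum_{k=1}^t c_k^2\Big)^{1/2}\le C(t),\qquad c_k=\Big\|\sum_{i=1}^m\varepsilon_{i,k}\Big\|.
\end{equation}
We denote the true gradient, the error and the suboptimality by
\begin{equation*}
g_t=\nabla L(\theta_t),\quad e_t=\tilde g_t-g_t,\quad \Delta_t=L(\theta_t)-L(\theta^*).
\end{equation*}

\subsection{Preliminaries}\label{sec:prelim}
The sample losses are convex and $M$-smooth, and they are $K$-Lipschitz on $\Theta$. Since \eqref{eq:received} evaluates gradients outside $\Theta$, convexity and smoothness are understood on $\R^p$. As in~\cite[Appendix~C]{WT}, smoothness is used in the form
\begin{equation}\label{eq:smooth}
\|\nabla L_i(\theta+v)-\nabla L_i(\theta)\|\le M\|v\|.
\end{equation}
(For a differentiable convex function on $\R^p$, having an $M$-Lipschitz gradient is equivalent to the quadratic upper bound with constant $M$~\cite[Theorem~2.1.5]{Nesterov04}.) Differentiating the $K$-Lipschitz function $L$ along a segment gives
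\begin{equation}\label{eq:lip}
\langle\nabla L(\theta),\theta-u\rangle\le K\|\theta-u\|,\qquad \theta,u\in\Theta.
\end{equation}

The Bregman divergence of a differentiable function $f$ is $D_f(u,\theta)=f(u)-f(\theta)-\langle\nabla f(\theta),u-\theta\rangle$. The function is \emph{$\mu$-strongly convex} if $D_f(u,\theta)\ge\frac\mu2\|u-\theta\|^2$ on $\Theta$. If $\theta$ minimizes such a function over $\Theta$, then $\langle\nabla f(\theta),u-\theta\rangle\ge0$, and so
\begin{equation}\label{eq:growth}
f(u)\ge f(\theta)+\frac\mu2\|u-\theta\|^2,\qquad u\in\Theta.
\end{equation}

\section{Robustness to Corruption over Noisy Channels}\label{sec:convex}
We first recall \rdgd\ and then bound its expected suboptimality gap.

\subsection{The \rdgd\ Algorithm}
Fix a differentiable $\mu$-strongly convex mirror map $\psi$ and stepsizes $\eta_k>0$. Let $H_t=\sum_{k=1}^t\eta_k$ and $S_t=\sum_{k=1}^t\eta_k^2$. The server runs Algorithm~\ref{alg:rdgd}.

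\begin{algorithm}[t]
\caption{\rdgd~\cite{WT}, as seen by the server}\label{alg:rdgd}
\begin{algorithmic}[1]
\STATE Choose $\theta_0\in\Theta$ and set $z_0=\nabla\psi(\theta_0)$.
\FOR{$t=1,2,\ldots$}
\STATE $\theta_t=\argmax_{u\in\Theta}\{\langle z_{t-1},u\rangle-\psi(u)\}$.
\STATE Broadcast $\theta_t$ and obtain $\tilde g_t$ as in \eqref{eq:received}.
\STATE $z_t=z_{t-1}-\eta_t\tilde g_t$.
\STATE Report $\hat\theta_t=\frac1{H_t}\sum_{k=1}^t\eta_k\theta_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In~\cite{WT}, the point $\theta_t$ is written as the minimizer of $\sum_{k<t}\eta_k\langle\tilde g_k,u-\theta_k\rangle+D_\psi(u,\theta_0)$. This function differs from $\psi(u)-\langle z_{t-1},u\rangle$ by a constant, so the two descriptions agree. In particular, $\theta_1=\theta_0$.

\subsection{Convergence Analysis}\label{sec:analysis}
Define the potential $\Phi(z)=\max_{u\in\Theta}\phi(z,u)$, where
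\begin{equation}\label{eq:phi}
\phi(z,u)=\langle z,u-\theta^*\rangle-\psi(u)+\psi(\theta^*).
\end{equation}
The choice $u=\theta^*$ shows that $\Phi\ge0$. At $z=z_{t-1}$ the maximum is attained at $\theta_t$, and hence $\Phi(z_0)=D_\psi(\theta^*,\theta_0)$. Each $\phi(\cdot,u)$ is affine with slope $u-\theta^*$, so \emph{$\Phi$ is $R_\Theta$-Lipschitz}.

It is thus enough to understand a step along the true gradient. The next lemma does so, and Appendix~\ref{app:exact} proves it by completing a square.

\begin{lemma}\label{lem:exact}
For every $t\ge1$,
\begin{equation*}
\Phi(z_{t-1}-\eta_tg_t)\le\Phi(z_{t-1})-\eta_t\Delta_t+\frac{\eta_t^2K^2}{2\mu}.
\end{equation*}
\end{lemma}

The actual dual iterate $z_t$ lies at distance $\eta_t\|e_t\|$ from $z_{t-1}-\eta_tg_t$. Since $\Phi$ is $R_\Theta$-Lipschitz,
\begin{equation}\label{eq:key}
\Phi(z_t)\le\Phi(z_{t-1})-\eta_t\Delta_t+\frac{\eta_t^2K^2}{2\mu}+R_\Theta\eta_t\|e_t\|.
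\end{equation}
Summing \eqref{eq:key}, as we do in Appendix~\ref{app:main}, gives the main theorem.

\begin{theorem}[Wang and Tan~\cite{WT}]\label{thm:main}
Let the losses be convex, $M$-smooth and $K$-Lipschitz as in Section~\ref{sec:prelim}, and let $\sigma_k\le\sigma$ for all $k$. Run \rdgd\ from any $\theta_0\in\Theta$ with a $\mu$-strongly convex mirror map $\psi$. Then, for every $t\ge1$,
\begin{align}
\E[L(\hat\theta_t)-L(\theta^*)]&\le\frac{D_\psi(\theta^*,\theta_0)}{H_t}+\frac{K^2S_t}{2\mu H_t}\nonumber\\
&\hspace{-1.5cm}+\frac{R_\Theta C(t)\sqrt{S_t}}{mH_t}+(M+1)\sqrt p\,\sigma R_\Theta.\label{eq:general}
\end{align}
In particular, for a horizon $T$ and $\eta_k=1/\sqrt T$,
\begin{align}
\E[L(\hat\theta_T)-L(\theta^*)]&\le\frac{D_\psi(\theta^*,\theta_0)}{\sqrt T}+\frac{K^2}{2\mu\sqrt T}\nonumber\\
&\hspace{-1.5cm}+\frac{R_\Theta C(T)}{m\sqrt T}+(M+1)\sqrt p\,\sigma R_\Theta.\label{eq:main}
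\end{align}
\end{theorem}

Inequality \eqref{eq:main} is \cite[Theorem~1]{WT}. Its first two terms come from the exact steps, and its last two from the Lipschitz estimate. For an unknown horizon, one can use \eqref{eq:general} with $\eta_k=1/\sqrt k$, for which $H_t\ge\sqrt t$ and $S_t\le1+\log t$. Because \eqref{eq:key} holds for every realization, the noises need not be independent. The adversary may also adapt to them, provided that \eqref{eq:budget} holds almost surely.

Two examples illustrate the Lipschitz estimate. First, let $\Theta$ be a ball centered at $\theta^*=0$ and let $\psi=\frac12\|\cdot\|^2$. Then $\Phi$ is the Huber function, equal to $\frac12\|z\|^2$ for $\|z\|\le R_\Theta$ and to $R_\Theta\|z\|-\frac12R_\Theta^2$ otherwise. Its linear growth is the reason that a large corruption is never squared.

Second, the constant in the estimate cannot be improved. To see this, we let the adversary cancel the gradient, as in the lower bound of~\cite{ST}. Take $\sigma=0$, $\Theta=[0,R]$ and $\theta_0=R$. Let every loss be $\delta\theta$ with $0<\delta\le K$, and let $\varepsilon_{i,t}=-\delta$, so that $C(T)=m\delta\sqrt T$. Then \rdgd\ never moves, and its gap is exactly $\delta R=\frac{R_\Theta C(T)}{m\sqrt T}$. The other terms of \eqref{eq:main} vanish as $T\to\infty$.

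\section{The Strongly Convex Case}\label{sec:strong}
Suppose now that $L$ is also $\alpha$-strongly convex. The variant \rdgdSC\ of~\cite{WT} takes $\eta_1=1$ and $\psi=\frac\alpha2\|\cdot\|^2$. In Line~3 of Algorithm~\ref{alg:rdgd}, it replaces $\psi$ by $\psi_{t-1}$, where\footnote{The update displayed in~\cite{WT} has $\tilde g_t$ inside the sum over $k$. We read this as $\tilde g_k$, in agreement with the function $h_t$ analyzed there.}
\begin{equation*}
\psi_t(u)=\psi(u)+\frac\alpha2\sum_{k=1}^t\eta_k\|u-\theta_k\|^2.
\end{equation*}
For stepsizes with $\eta_k\le\frac\alpha M H_k$ for $k\ge2$, \cite[Theorem~2]{WT} bounds the expected gap by
\begin{multline}\label{eq:WT2}
\frac\alpha2\|\theta^*-\theta_0\|^2\prod_{k=2}^t\Big(1-\frac{\eta_k}{H_k}\Big)+\frac{K^2}{2\alpha}\\
+\frac{R_\Theta C(t)\sqrt{S_t}}{mH_t}+(M+1)\sqrt p\,\sigma R_\Theta.
\end{multline}
This is $\frac{K^2}{2\alpha}$ plus nonnegative terms. So are the bounds in \cite[Corollary~1]{WT} and, for the restarted algorithm, in \cite[Theorem~3]{WT}. Since the outputs lie in $\Theta$, all three results follow from a form of the classical Polyak--\L ojasiewicz inequality~\cite{Polyak}.

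\begin{proposition}\label{prop:pl}
Every $\theta\in\Theta$ satisfies $L(\theta)-L(\theta^*)\le\frac{K^2}{2\alpha}$.
\end{proposition}
\begin{IEEEproof}
Let $r=\|\theta-\theta^*\|$. Strong convexity and \eqref{eq:lip} give
$L(\theta)-L(\theta^*)\le\langle\nabla L(\theta),\theta-\theta^*\rangle-\frac\alpha2r^2\le Kr-\frac\alpha2r^2\le\frac{K^2}{2\alpha}$.
\end{IEEEproof}

A bound that reflects the progress of the algorithm must therefore reduce the term $\frac{K^2}{2\alpha}$. The potential argument provides one, as we verify in Appendix~\ref{app:strong}.

\begin{theorem}\label{thm:strong}
Let the losses and the noises be as in Theorem~\ref{thm:main}, and let $L$ be $\alpha$-strongly convex. For any positive stepsizes with $\eta_1=1$ and every $t\ge1$, \rdgdSC\ satisfies
\begin{align*}
\E[L(\hat\theta_t)-L(\theta^*)]&\le\frac{\alpha\|\theta^*-\theta_0\|^2}{2H_t}+\frac{K^2}{2\alpha H_t}\sum_{k=1}^t\frac{\eta_k^2}{1+H_k}\\
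&\hspace{-1cm}+\frac{R_\Theta C(t)\sqrt{S_t}}{mH_t}+(M+1)\sqrt p\,\sigma R_\Theta.
\end{align*}
\end{theorem}

Since $1/H_t=\prod_{k=2}^t(1-\eta_k/H_k)$ and $\eta_k\le H_k$, each term is at most its counterpart in \eqref{eq:WT2}. Essentially the same improvement can be extracted from \cite[Appendix~F]{WT} by omitting the relaxation $\eta_t/H_t\le1$ made there.

For example, take $\eta_k=k$, which is the schedule $\eta_k=\frac2{k+1}H_k$. Then $\eta_k^2\le2H_k$ and $S_t\le tH_t$, so the expected gap is at most
\begin{multline*}
\frac{\alpha\|\theta^*-\theta_0\|^2}{t(t+1)}+\frac{2K^2}{\alpha(t+1)}\\
+\frac{R_\Theta C(t)}m\sqrt{\frac2{t+1}}+(M+1)\sqrt p\,\sigma R_\Theta.
\end{multline*}
The second term is the familiar rate for linearly weighted averaging without corruption~\cite{LSB}; see also~\cite{GL}.

\section{Conclusion}\label{sec:conclusion}
We proved the convergence theorem of Wang and Tan by combining the analysis of an exact gradient step with the Lipschitz continuity of the potential. The same argument covers \rdgdSC\ and sharpens its guarantee.

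Two questions remain. First, the proof treats the channel noise as if it were adversarial, and it would be useful to know how far the noise term can be reduced under independence. Second, our example concerns the corruption term alone. It does not determine the optimal joint dependence on the corruption, the noise and the curvature.

\appendices

\section{Proof of Lemma~\ref{lem:exact}}\label{app:exact}
\begin{IEEEproof}
Let $u\in\Theta$ and $r=\|u-\theta_t\|$. Then
\begin{align*}
&\phi(z_{t-1}-\eta_tg_t,u)\\
&\quad=\phi(z_{t-1},u)+\eta_t\langle g_t,\theta^*-\theta_t\rangle+\eta_t\langle g_t,\theta_t-u\rangle\\
&\quad\le\Big(\Phi(z_{t-1})-\frac\mu2r^2\Big)-\eta_t\Delta_t+\eta_tKr.
\end{align*}
The first term is bounded by applying \eqref{eq:growth} to $-\phi(z_{t-1},\cdot)$, whose minimizer is $\theta_t$. The second is bounded by convexity and the third by \eqref{eq:lip}. Now use $\eta_tKr-\frac\mu2r^2\le\frac{\eta_t^2K^2}{2\mu}$ and maximize over $u$.
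\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{IEEEproof}
Sum \eqref{eq:key} over the first $t$ rounds. Since $\Phi(z_t)\ge0$ and $\Phi(z_0)=D_\psi(\theta^*,\theta_0)$,
\begin{equation*}
\sum_{k=1}^t\eta_k\Delta_k\le D_\psi(\theta^*,\theta_0)+\frac{K^2S_t}{2\mu}+R_\Theta\sum_{k=1}^t\eta_k\|e_k\|.
\end{equation*}
By Jensen's inequality, the left side is at least $H_t\big(L(\hat\theta_t)-L(\theta^*)\big)$. By \eqref{eq:received} and \eqref{eq:smooth},
\begin{equation*}
\|e_k\|\le\frac{c_k}m+\frac1m\sum_{i=1}^m\big(M\|v_k^{(i)}\|+\|w_k^{(i)}\|\big).
\end{equation*}
The Cauchy--Schwarz inequality shows that $\sum_{k=1}^t\eta_kc_k\le C(t)\sqrt{S_t}$ and that each noise norm has mean at most $\sqrt p\,\sigma$. Taking expectations and dividing by $H_t$ gives \eqref{eq:general}. For $\eta_k=1/\sqrt T$, we have $H_T=\sqrt T$ and $S_T=1$, which gives \eqref{eq:main}.
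\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:strong}}\label{app:strong}
\begin{IEEEproof}
Define $\phi_t$ and $\Phi_t$ by \eqref{eq:phi} with $\psi_t$ in place of $\psi$. As before, $\Phi_t$ is nonnegative and $R_\Theta$-Lipschitz, and $\Phi_0(z_0)=\frac\alpha2\|\theta^*-\theta_0\|^2$. The function $-\phi_{t-1}(z_{t-1},\cdot)$ is $\alpha(1+H_{t-1})$-strongly convex with minimizer $\theta_t$, where $H_0=0$. Let $u\in\Theta$ and $r=\|u-\theta_t\|$. By \eqref{eq:growth}, \eqref{eq:lip} and the strong convexity of $L$,
\begin{align*}
&\phi_t(z_{t-1}-\eta_tg_t,u)\\
&\quad=\phi_{t-1}(z_{t-1},u)+\eta_t\Big(\langle g_t,\theta_t-u\rangle-\frac\alpha2r^2\Big)\\
&\qquad+\eta_t\Big(\langle g_t,\theta^*-\theta_t\rangle+\frac\alpha2\|\theta^*-\theta_t\|^2\Big)\\
&\quad\le\Phi_{t-1}(z_{t-1})-\frac{\alpha(1+H_t)}2r^2+\eta_tKr-\eta_t\Delta_t.
\end{align*}
Completing the square, maximizing over $u$ and using the Lipschitz property of $\Phi_t$, we obtain
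\begin{equation*}
\Phi_t(z_t)\le\Phi_{t-1}(z_{t-1})-\eta_t\Delta_t+\frac{\eta_t^2K^2}{2\alpha(1+H_t)}+R_\Theta\eta_t\|e_t\|.
\end{equation*}
This telescopes in the same way as \eqref{eq:key}. Jensen's inequality and the bound on $\|e_k\|$ from Appendix~\ref{app:main} then give the claim.
\end{IEEEproof}

\end{document}
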